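# THE EXACT CONSTANT IN THE MULTISCALE STRONG APPROXIMATION OF THE EMPIRICAL PROCESS OVER BALLS AND ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

Let $Z_n$ be the empirical process of the uniform law $P$ on the unit cube of $\mathbb R^d$, $d\ge2$. We measure the error of a Gaussian approximation of $Z_n$ on a ball $S$ in the unit $n^{-1/2d}(|\partial S|\log(nP(S)))^{1/2}$, and take the supremum over the balls inside the cube of volume at least $n^{\delta-1}$. As $n\to\infty$ and then $\delta\to0$, the smallest value that any coupling can achieve is exactly $(2\kappa/d)^{1/2}$. Here $\kappa$ is the optimal cost, in the Sobolev norm of order $-(d+1)/2$, of a stationary coupling of the Poisson process with white noise.

For ellipsoids of bounded eccentricity the same result holds with $\kappa$ multiplied by $d(d+1)/2$, the number of parameters other than translations. At a single scale, we prove the lower bound with the sharp constant for stationary couplings.

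*Key words and phrases.* Brownian bridge, empirical process, strong approximation, optimal transport, reflection coupling, Riesz product.

## 1. Introduction.

*Definitions and notation.* Throughout, $d\ge2$. The points $x_1,x_2,\dots$ are independent with law $P$, and $Z_n=n^{-1/2}\sum_{i\le n}(\delta_{x_i}-P)$. A *coupling* is a joint construction of $Z_n$ and a Brownian bridge $B_n$, that is, a centered Gaussian process with covariance $P(S\cap S')-P(S)P(S')$, continuous on the class of sets considered.

Fix $q\ge1$ and let $\mathbb B$ be the unit ball. We write $\mathscr S$ for the class of ellipsoids $S=z+A\mathbb B$, where $A$ is symmetric positive definite and the ratio of its extreme eigenvalues is at most $q$. Put $r(S)=\|A\|$, and let $|\partial S|$ be the surface area. The number of free parameters in $A$ is
$$\gamma=1\quad\text{if }q=1\text{ (balls)},\qquad \gamma=d(d+1)/2\quad\text{if }q>1.$$
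For $0<\delta<1$, the error of a coupling is
$$\Lambda_n(\delta)=\sup\left\{\frac{n^{1/2d}\,|Z_n(S)-B_n(S)|}{\sqrt{|\partial S|\log(nP(S))}}:\ S\in\mathscr S,\ S\subset[0,1]^d,\ nP(S)\ge n^\delta\right\}.$$

Let $X$ be a Poisson process of unit intensity on $\mathbb R^d$ minus Lebesgue measure, and let $G$ be a white noise.

**DEFINITION 1.** A *stationary coupling* is a translation-invariant joint law of $(X,G)$. Its error $e=X-G$ has a spectral density $s$, with $0\le s\le4$:
$$E\,e(f)^2=(2\pi)^{-d}\int|\hat f(\xi)|^2s(\xi)\,d\xi.$$
With $\omega$ the area of the unit sphere, set
$$\sigma^2(s)=\frac1{\pi\omega}\int\frac{s(\xi)}{|\xi|^{d+1}}\,d\xi,\qquad \kappa=\inf\sigma^2(s),$$
the infimum being taken over all stationary couplings.

Lemma 4 shows that $0<\kappa<\infty$ and that the infimum is attained. The number $\sigma^2(s)$ is the average variance of the error on large balls, per unit of surface area.

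*Some bibliography.*

1.1. *Dimension one.* Komlós, Major and Tusnády (1975), abbreviated KMT, obtained the optimal order $n^{-1/2}\log n$. A recent preprint (arXiv:2612.19842) proves that the constant in front of this rate is at least $1/4$.

1.2. *Upper bounds for balls.* Massart (1989) showed that the KMT errors on disjoint intervals behave as if they were independent. He deduced the rate $n^{-1/2d}(\log n)^{3/2}$. Rio (1994) improved it to $n^{-1/2d}(\log n)^{1/2}$, with a bound which depends on the largest perimeter in the class. Related results are due to Rio (1993), Koltchinskii (1994), Cattaneo and Yu (2025), and Cattaneo, Masini and Underwood (2026).

1.3. *Lower bounds for balls.* Beck (1985) proved that no coupling does better than $n^{-1/2d}$.

These results concern orders of magnitude. They do not describe what an optimal coupling must do, or how large its error is. We answer both questions when all radii are considered together, each with its own normalization.

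*Statement of results.*

**THEOREM 1 (The exact constant).** *Put $c_*=(2\gamma\kappa/d)^{1/2}$.*

(a) *For every $\delta>0$ there are couplings such that $\Pr(\Lambda_n(\delta)>c_*+\varepsilon)\to0$ for every $\varepsilon>0$.*

(b) *For every $\varepsilon>0$ there is $\delta>0$ such that every sequence of couplings satisfies $\Pr(\Lambda_n(\delta)<c_*-\varepsilon)\to0$.*

A diagonal argument gives the following consequence.

**COROLLARY 1.** *There are $\delta_n\to0$ and couplings for which $\Lambda_n(\delta_n)\to c_*$ in probability. No couplings achieve a smaller limit, whatever the sequence $\delta_n\to0$.*

Sets of volume below $n^{\delta-1}$ are negligible in the unweighted supremum when $\delta<1/2$. So (a) also bounds that supremum, over the sets inside the cube, by
$$(c_*+o_{\Pr}(1))\,\max|\partial S|^{1/2}\,n^{-1/2d}\sqrt{\log n}.$$
The proof of (b) gives the following information about a single scale.

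**THEOREM 2 (One scale).** (a) *For every stationary coupling and every $\varepsilon>0$, with probability tending to one as $L\to\infty$, some $S\in\mathscr S$ with $S\subset[0,L]^d$ and $r(S)\ge L/\log L$ satisfies*
$$|e(S)|\ge(\sqrt{2\gamma\kappa}-\varepsilon)\sqrt{|\partial S|\log L}.$$

(b) *There is $c>0$ such that, for every sequence of couplings, $\sup_{S\in\mathscr S,\,S\subset[0,1]^d}|Z_n(S)-B_n(S)|\ge cn^{-1/2d}\sqrt{\log n}$ with probability tending to one.*

COMMENTS. (i) The class enters the constant only through $\gamma$. A union bound would give $d+\gamma$ in its place. Reaching $\gamma$ requires a construction which acts on the sets where the error has become large. This is the purpose of Theorem 3, a general result about sums of independent random vectors.

(ii) We have no closed form for $\kappa$. We also do not obtain the sharp constant at one prescribed scale for nonstationary couplings: the proof of Theorem 1(b) chooses the scale according to the coupling.

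(iii) Several ideas come from elsewhere.

- Definition 1 is a transport problem of the kind studied by Gray, Neuhoff and Shields (1975) and Huesmann and Sturm (2013).
- The functional $\sigma^2$ occurs in Beck's (1987) Fourier method and in the theory of hyperuniformity [Torquato and Stillinger (2003)].
- Theorem 3 combines martingale embedding [Eldan, Mikulincer and Zhai (2020)], reflection coupling [Lindvall and Rogers (1986)], and the freezing of tight constraints by which Lovett and Meka (2015) reproved Spencer's (1985) theorem.
- The lower bound uses Riesz products, as in Halász (1981). It selects a scale by entropy, in the spirit of Tao (2016).

Section 2 contains preliminaries and Section 3 proves Theorem 3. The upper bound is proved in Section 4 and the lower bounds in Section 5.

## 2. Poissonization, the dyadic scheme and stationary limits.

We dilate the unit cube to $\Gamma=[0,L]^d$, where $L^d=n+O(n^{1-1/d})$.

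NOTATION. The class $\mathscr S_L(\delta)$ consists of the $S\in\mathscr S$ with $S\subset\Gamma$ and $r(S)\ge L^\delta$. Put
$$v_S=|\partial S|^{-1/2}1_S,\qquad \Delta(S,S')=|z-z'|+\|A-A'\|,\qquad M=\lceil\log^2n\rceil.$$
The function $f^{(M)}$ is obtained by averaging $f$ over the cubes of a grid of side $1/M$. We write $e(f)$ or $\langle e,f\rangle$ indifferently. Constants $c,C$ may change from line to line.

We use Bernstein's inequality in the following form. Consider at most $n^C$ independent centered variables $\xi_b$, with $\|\xi_b\|_j\le C_jn^{-c}$ for every $j$ and $\sum E\xi_b^2\le\sigma^2$. Truncation at $n^{-c/2}$ gives, for every $D$,
$$\Pr\Big(\Big|\sum\xi_b\Big|>2\sigma\sqrt{D\log n}+1\Big)=O(n^{-D}).\tag{2.1}$$

**LEMMA 1.** *Let $S,S'\in\mathscr S$ and $r=r(S)\le2r(S')$.*

(i) *At most $C(1+r/\rho)^{d-1}$ cubes of a grid of side $\rho$ meet $\partial S$.*

(ii) *The proportion of $\partial S$ within distance $w$ of $\partial S'$ is at most $C(w/\min(\Delta(S,S'),r))^{1/4}$.*

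(iii) *For fixed $w$ and $\ell$, the proportion of $\partial S$ within distance $w$ of the hyperplanes of a grid of side $\ell$ is at most $Cw/\ell+o(1)$ as $r\to\infty$.*

PROOF. Part (i) holds for every convex set of diameter $O(r)$.

In (ii) we may assume that $w\le r$ and that the set in question is nonempty. On that set, the polynomial $\psi(x)=r(S')(|A'^{-1}(x-z')|^2-1)$ is $O(w)$. We claim that $\sup_{\partial S}|\psi|\ge c\min(\Delta,r)$.

If $r(S')/r$ is large, $\psi$ is nearly affine on $S$ with gradient of order one, which proves the claim. Otherwise rescale so that $r=1$. A quadratic polynomial vanishing on $\partial S$ is a multiple of the equation of $S$. Hence $\psi$ is within $C\sup_{\partial S}|\psi|$ of such a multiple. The claim follows because $(z',A')$ is a locally Lipschitz function of the equation of $S'$.

Now map $\partial S$ to the unit sphere and apply the Remez inequality on the great circles through a maximum point of $|\psi|$.

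For (iii), the same affine map reduces the question to the equidistribution modulo $\ell$ of a large multiple of a random variable which has a density. □

**LEMMA 2 (Oscillation and Poissonization).** *Fix $\delta>0$.*

(i) *Uniformly over $S\in\mathscr S_L(\delta)$ and $S'\in\mathscr S$ with $\Delta(S,S')\le1/M$, the values of $X$ and $G$ at $1_S-1_{S'}$ and at $1_S-1_S^{(M)}$ are $o_{\Pr}(|\partial S|^{1/2})$.*

(ii) *Suppose that the points of $X$ in $\Gamma$ are $Lx_1,\dots,Lx_N$, with $N$ independent of $(x_i)$. Suppose also that $G(LS)=L^{d/2}B_n(S)+P(S)G(\Gamma)$. Then, uniformly over $LS\in\mathscr S_L(\delta)$,*
$$\sqrt n\,(Z_n-B_n)(S)=e(LS)-P(S)e(\Gamma)+o_{\Pr}\big(\sqrt{|\partial(LS)|\log n}\big).$$

PROOF. The functions in (i) are bounded by one and have squared $L^2$ norm $O(r^{d-1}/M)$. Their bracketing numbers at level $t$ are polynomial in $n/t$. On each dyadic range of $r$, Bernstein's inequality and Dudley's entropy bound give the estimate $O(\sqrt{r^{d-1}\log n/M}+\log n)$, outside an event of probability $O(1/n)$.

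In (ii), the remainder has two terms. The term $(L^{d/2}-\sqrt n)B_n(S)$ is $O_{\Pr}(L^{-1}r^{d/2}\sqrt{\log n})$, where $r=r(LS)$. The other is a centered empirical measure of $|N-n|=O_{\Pr}(L^{d-1})$ points. It is uniformly $O_{\Pr}(\sqrt{r^{d-1}(r/L)\log n}+\log n)$, which suffices when $r/L$ is small. By Donsker's theorem it is also uniformly $O_{\Pr}(L^{(d-1)/2})$, which suffices for the other sets. □

Every coupling of $(X,G)$ thus gives a coupling of $(Z_n,B_n)$. Conversely, given $(Z_n,B_n)$, take $L^d=n$ and choose $(N,G(\Gamma))$ independently by quantile coupling, so that $e(\Gamma)=O_{\Pr}(1)$.

Since $\log(nP(S))=d\log r(LS)+O(1)$, Theorem 1 amounts to showing that the optimal bound for $|e(v_S)|$ is
$$\sqrt{2\gamma\kappa\log r(S)}.\tag{2.2}$$

The next lemma is a version of Theorem 3 of Massart (1989), in the logarithm-free form due to Rio. We include the short proof.

**LEMMA 3 (Counts).** *Partition $\Gamma$ into blocks $Q_b$ of side $\ell\ge1$. Independent Poisson variables $N_b$ of mean $\ell^d$ can be coupled with independent $\mathcal N(0,\ell^d)$ variables $U_b$ as follows. For every convex $S\subset\Gamma$ of diameter at most $r$, where $r\ge\ell$, put*
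$$\Theta(S)=\sum_b\ell^{-d}|S\cap Q_b|\,(N_b-\ell^d-U_b).$$
*Then $\|\Theta(S)\|_2\le C((r/\ell)^{(d-1)/2}+\log L)$, and for $t\ge1$,*
$$\Pr\big(|\Theta(S)|>C(\sqrt{t(r/\ell)^{d-1}}+t\log L)\big)\le Ce^{-t}\log L.$$
*The constants do not depend on $\ell$.*

PROOF. Embed $\Gamma$ in a cube of side $2^j\ell\le2L$, and bisect it along the coordinates in turn. Couple the total count with its Gaussian counterpart by the quantile transformation. The error has uniformly exponential tails [KMT (1975)].

At a box $R$ with halves $R',R''$, generate the binomial split from a fresh standard normal variable $\xi_R$, and put $U(R')-U(R'')=|R|^{1/2}\xi_R$. Tusnády's lemma [Bretagnolle and Massart (1989)] gives
$$|N(R')-N(R'')-N(R)^{1/2}\xi_R|\le2+\xi_R^2/4.$$
Moreover, $(N(R)^{1/2}-|R|^{1/2})^2$ has uniformly exponential tails. The errors $N(R')-N(R'')-|R|^{1/2}\xi_R$ are therefore centered and have uniformly exponential tails. They are independent within each generation.

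In the Haar expansion of $\Theta(S)$, these errors have coefficients bounded by one. The coefficient vanishes unless $R$ meets $\partial S$. Apply Bernstein's inequality to each generation and sum, using Lemma 1(i) and $d\ge2$. □

*Filters and random sets.* Fix a smooth radial probability density $\psi$ of compact support, with $\hat\psi\ge0$. For $K\ge1$, define
$$\hat\varphi_1(\xi)=\hat\psi(\xi/K),\qquad \hat\varphi_2(\xi)=(1-\hat\psi(K\xi))^{d+1},\qquad \varphi=\varphi_1*\varphi_2.$$
The function $\varphi$ is smooth and compactly supported, with $\int\varphi=0$, $\|\varphi\|_1\le2^{d+1}$ and $0\le\hat\varphi\le1$. As $K\to\infty$, $\hat\varphi\to1$ locally uniformly away from the origin.

Given a cube $\Gamma'$ of side $R$ and $\eta<1/10$, put $r=\eta R$. Let $\mu$ be the following law of $v=v_S$. The center $z$ is uniform among the points of $\Gamma'$ at distance at least $2r$ from its boundary. Independently, $A$ is uniform among the admissible matrices with $r/2\le\|A\|\le r$. We write $\mu[\,\cdot\,]$ for the average over $v$.

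**LEMMA 4.** (i) *For large $R$, $j=1,2$, and any distribution $f$,*
$$\mu[\langle f,\varphi^{*j}*v\rangle^2]\le C_KR^{-d}\int_{\Gamma'}(\varphi_1*f)^2.\tag{2.3}$$

(ii) *Consider couplings of $(X,G)$ on cubes $\Gamma'$ with $R\to\infty$, possibly conditioned on events of probability at least $p_0>0$. Along a subsequence, these couplings, seen from a uniform point of $\Gamma'$, converge to a stationary coupling. If $s$ is its spectral density, then for $j=1,2$,*
$$E\mu[\langle e,\varphi^{*j}*v\rangle^2]=\sigma^2(\hat\varphi^{2j}s)+O_K(\eta)+o(1).\tag{2.4}$$
*The same holds for $X$ and for $G$, with $1$ in place of $s$. The constant in $O_K(\eta)$ does not depend on $p_0$.*

(iii) *We have $0<\kappa<\infty$, and $\kappa$ is attained. The infimum of $\sigma^2(\hat\varphi^2s)$ over stationary couplings tends to $\kappa$ as $K\to\infty$.*

PROOF. We have $|\hat1_S(\xi)|=\det A\,|\hat1_{\mathbb B}(A\xi)|$ and
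$$\int_{|\theta|=1}(\det A)^2|A\theta|^{-d-1}d\theta=|\partial S|.$$
The law of $A$ is rotation invariant, and $\|A\|$ has a smooth density. The usual asymptotics of Bessel functions therefore give
$$\mu[|\hat v(\xi)|^2]\le C|\xi|^{-d-1},\qquad (2\pi)^{-d}\mu[|\hat v(\xi)|^2]\longrightarrow\frac1{\pi\omega}|\xi|^{-d-1},$$
the convergence being locally uniform away from zero. Since $\hat\varphi_2^2|\xi|^{-d-1}$ is bounded, Plancherel's identity in the variable $z$ proves (i).

In (ii), spatial averages of local functionals of $X$ alone, or of $G$ alone, converge in $L^1$ to their means. This remains true after conditioning. So the shifted laws are tight, and their limits are stationary couplings. Second moments converge because fourth moments are bounded.

Restrict $\varphi_1*e$ to $\Gamma'$ and let $z$ range over all of $\mathbb R^d$. The added centers only see a boundary layer of relative volume $O(\eta)$, so by the proof of (i) this changes the average by $O_K(\eta)+o(1)$. We now have a translation-invariant quadratic form in $\varphi_1*e$. Its multiplier converges uniformly to a continuous function which vanishes at infinity. Approximating this function uniformly by Fourier transforms of test functions proves (2.4).

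The stationary couplings form a weakly compact set, on which $\int sf$ is continuous for every integrable $f$. Fatou's lemma gives the attainment of $\kappa$ and the last assertion of (iii). We have $\kappa>0$ because $s=0$ would mean $X=G$.

Finally, take $\ell=1$ in Lemma 3, and complete $X$ and $G$ independently inside the blocks. Then $E\,e(v_S)^2\le C$ for large sets. The stationary limit satisfies $\sigma^2(\hat\varphi^2s)\le C4^{d+1}$ for every $K$, so $\kappa<\infty$. □

*How does the proof of Theorem 1 work?* A cube of side $r$ contains about $r^{d+\gamma}$ essentially different sets of size $r$, but only $r^d$ degrees of freedom. If the normalized errors have variance $\kappa$, about $r^d$ of them exceed the level (2.2).

Slightly above this level there are fewer offending sets than degrees of freedom. We stop the errors on these sets by a reflection of small rank. Slightly below it, the offending sets are so numerous that averaging the error over them recovers its full quadratic cost, which is at least $\kappa$.

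## 3. A recoupling theorem for set-indexed sums.

Let $(x,g)$ be a pair of centered random vectors in $\mathbb R^p$, both with identity covariance. Assume that $g$ is Gaussian, that $x$ has moments of all orders, and that $E\,xg^{\mathsf T}$ is symmetric.

For each $n$, let $V$ be a family of at most $n^{C_0}$ arrays $v=(v_b)$, where $v_b\in\mathbb R^p$ and $b$ ranges over at most $n^{C_0}$ indices. The *overlap* of two arrays is
$$\varrho(v,v')=\sum_b|v_b||v'_b|.$$

**THEOREM 3.** *Let $t_v\ge0$ for $v\in V$. Suppose that, for fixed $c,\sigma>0$ and all $v$ and $b$,*
$$\varrho(v,v)\le C_0,\qquad|v_b|\le n^{-c},\qquad\sum_{b'}E\langle x-g,v_{b'}\rangle^2\le\sigma^2,\tag{3.1}$$
$$\sum_{v'\in V}|v'_b|^2e^{-t_{v'}}\le n^{-c},\qquad\sum_{v':\,\varrho(v,v')>n^{-c}}|v'_b|^2\le n^{-c}.\tag{3.2}$$
*For every $\varepsilon>0$, independent copies $(x_b)$ of $x$ can be coupled with independent standard Gaussian vectors $(g'_b)$ so that, with probability tending to one,*
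$$\Big|\sum_b\langle x_b-g'_b,v_b\rangle\Big|\le\sigma\sqrt{2t_v}+\varepsilon\sqrt{\log n}\qquad\text{for all }v\in V.$$

COMMENT. A union bound would require $\sum_ve^{-t_v}$ to be small. Condition (3.2) only asks that the expected weight of the violated constraints be small at each index $b$. The variance $\sigma^2$ of the original coupling is preserved.

PROOF. It suffices to obtain the bound with $C\varepsilon$ in place of $\varepsilon$. We may assume $t_v\le(C_0+c)\log n$, at the cost of a factor two in (3.2).

*Reduction to polynomials.* Write $x=\Psi(W)$ and $g=JW$, where $W$ is a standard Gaussian vector and $J$ is a coordinate projection. Truncate the Hermite expansion of $\Psi$ at a high order. Restore the identity covariance by adding an independent Gaussian vector.

This changes $x$ arbitrarily little in $L^2$, and it leaves $E\,xg^{\mathsf T}$ unchanged. By (2.1), it changes all the sums under consideration by at most $\varepsilon\sqrt{\log n}$, with probability tending to one.

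We may thus assume that $x$ is a polynomial in $W=W(1)$, where $W(\cdot)$ is a Brownian motion. Then $x=\int_0^1H(t)\,dW(t)$, with $H(t)$ polynomial in $(t,W(t))$, and
$$E\int_0^1HH^{\mathsf T}dt=JJ^{\mathsf T}=I,\qquad E\int_0^1HJ^{\mathsf T}dt\ \text{ is symmetric}.\tag{3.3}$$

*Staggered clocks.* Fix a large $T$. Give each index $b$ an independent copy of this Brownian motion, run during $[T_b,T_b+1]$, where the $T_b$ are independent and uniform on $[0,T]$. The $T_b$ are known at time zero. Say that $b$ is *active* during its interval.

At time $t$, let $dW$ collect the increments of the active indices. For any array $v$, define vectors over the same indices by
$$\alpha_v(t)=\big((H_b(t-T_b)-J)^{\mathsf T}v_b\big)_b,\qquad \beta_v(t)=\big((H_b(t-T_b)+J)^{\mathsf T}v_b\big)_b.$$
For $1\le t\le T$, the age of an active index is uniform on $[0,1]$. Hence (3.3) shows that $\langle\beta_v(t),\alpha_{v'}(t)\rangle$ is a sum of independent *centered* terms.

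Apply the Marcinkiewicz–Zygmund inequality with a high exponent, then Minkowski's inequality in $t$ and a union bound. With probability tending to one, for all $v,v'\in V$,
$$\int|\alpha_v|^2dt\le\sigma^2+o(1),\qquad\int_{t\notin[1,T]}|\alpha_v|^2dt\le C/T,\tag{3.4}$$
$$\int_1^T\langle\beta_v,\alpha_{v'}\rangle^2dt\le n^{c/8}\sum_b|v_b|^2|v'_b|^2,\qquad\int|\langle\alpha_v,\alpha_{v'}\rangle|\,dt\le n^{c/8}\varrho(v,v').\tag{3.5}$$
The last bound follows from $\max_b\int_0^1\|H_b-J\|^2dt\le n^{c/8}$. Call this event $\mathscr E$.

*The reflection.* We construct an increasing family $\mathscr D_t\subset V$ of *frozen* arrays. With $\tau=n^{-c/4}$, put
$$\Sigma_t=\sum_{v\in\mathscr D_t}\alpha_v\alpha_v^{\mathsf T},\qquad\Pi_t=\Sigma_t(\Sigma_t+\tau I)^{-1}$$
for $t\in[1,T]$, and $\Pi_t=0$ otherwise. Using an independent Brownian motion $W''$, define on the active coordinates
$$dW'=(I-2\Pi_t)\,dW+2\sqrt{\Pi_t(I-\Pi_t)}\,dW''.$$
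By Lévy's characterization, $W'$ is a standard Brownian motion on these coordinates. Thus the vectors $g'_b=J\int_{T_b}^{T_b+1}dW'_b$ are independent and standard Gaussian.

The error for the array $v$ is the final value of the martingale
$$Y_v(t)=\tfrac12\int_0^t\big(\langle\beta_v+\alpha_v,dW\rangle-\langle\beta_v-\alpha_v,dW'\rangle\big).$$
We freeze $v$ when $|Y_v|$ first reaches $\lambda_v=(\sigma+\varepsilon)\sqrt{2t_v}$. There are finitely many freezing times, so the construction is well defined.

Expanding the square gives, for every array $v$,
$$\frac{d\langle Y_v\rangle}{dt}=\langle\alpha_v,(I-\Pi_t)\alpha_v\rangle+\langle\beta_v,\Pi_t\beta_v\rangle.\tag{3.6}$$
The first term is always at most $|\alpha_v|^2$. If $v$ is frozen and $t\in[1,T]$, it is at most $\tau$, because $\alpha_v\alpha_v^{\mathsf T}\le\Sigma_t$.

Define the *load* of $b$ to be $\sum_{v\in\mathscr D_t}|v_b|^2$. Let $t^*$ be the first time some load exceeds $n^{-c/2}$, with $t^*=T+1$ if this never happens. Since $\Pi_t\le\Sigma_t/\tau$, (3.5) gives on $\mathscr E$
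$$\int_0^{t^*}\langle\beta_v,\Pi_t\beta_v\rangle\,dt\le C_0n^{-c/8}\qquad(v\in V).\tag{3.8}$$

*Control of the loads.* Fix $k$. Take $v^1,\dots,v^k\in V$ with pairwise overlaps at most $n^{-c}$, and choose $k$ signs. Consider the martingale $\sum_i\pm\lambda_{v^i}Y_{v^i}$, in which each term is stopped at its freezing time and at $t^*$.

Apply (3.6) to the linear combination of the arrays which have not yet been stopped. By (3.4), (3.5) and (3.8), the quadratic variation is at most $(\sigma^2+o(1))\sum_i\lambda_{v^i}^2$ on $\mathscr E$. If all $k$ arrays are frozen by time $t^*$, with the chosen signs, the martingale reaches $\sum_i\lambda_{v^i}^2$. The exponential martingale inequality yields
$$\Pr(\mathscr E;\ v^1,\dots,v^k\in\mathscr D_{t^*})\le2^k\exp\Big(-\sum_it_{v^i}\Big).\tag{3.9}$$

Expand the $k$th power of the load of $b$ at time $t^*$. From each $k$-tuple, select a maximal subfamily with pairwise overlaps at most $n^{-c}$. Every unselected array has overlap greater than $n^{-c}$ with a selected one. Sum over the unselected arrays with the second condition in (3.2). Sum over the selected arrays with (3.9) and the first condition.

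The $k$th moment of the load on $\mathscr E$ is thus at most $C_kn^{-ck}$. For large $k$, a union bound shows that, with probability tending to one, no load ever exceeds $n^{-c/2}$.

*Control of the frozen errors.* On this event and on $\mathscr E$, the quadratic variation of $Y_v$ after freezing is at most
$$\tau T+C_0n^{-c/8}+C/T.$$
With probability tending to one, none of these martingales moves by more than $C\sqrt{\log n/T}$ after it is frozen. The arrays which are never frozen satisfy $|Y_v|\le\lambda_v$. Taking $T$ large completes the proof. □

## 4. The upper bound.

Choose a stationary coupling with $\sigma^2(s)=\kappa$, and average it over the orthogonal group. Its spectral density is now radial, and
$$\kappa=\frac1\pi\int_0^\infty s(k)k^{-2}\,dk.$$

We use independent copies of this coupling in blocks $Q_b$ of side $\ell$. Cutting it off sharply would create errors on the faces of the blocks, of the same order as the main term. We therefore introduce, for $h\le\ell/2$,
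$$\chi_b(x)=\min\big(1,h^{-1}\operatorname{dist}(x,Q_b^c)\big),\qquad f_b=\big(1_S-\ell^{-d}|S\cap Q_b|\big)1_{Q_b}.$$
The function $f_b$ vanishes unless $\partial S$ meets $Q_b$. There are at most $C|\partial S|\ell^{1-d}$ such blocks.

**LEMMA 5.** *For every $\varepsilon>0$ there is $h$ such that, for each $\ell\ge2h$ and all $S\in\mathscr S$ with $r(S)$ sufficiently large,*
$$\sum_bE\,e(\chi_bf_b)^2\le(\kappa+\varepsilon)|\partial S|.$$

PROOF. In a block meeting $\partial S$, replace $S$ by a tangent half-space $H$. As $r(S)\to\infty$, this changes $f_b$ by $o(1)$ in $L^2$ and changes $\int_{\partial S}\chi_b^2$ by $o(1)$. For $F=\chi_bf_b$,
$$E\,e(F)^2=(2\pi)^{-d}\int_0^\infty s(k)k^{d-3}\int_{|\theta|=1}|\theta\cdot\widehat{\nabla F}(k\theta)|^2\,d\theta\,dk.\tag{4.1}$$

Let $\mathbf m$ be a vector measure carried by a hyperplane, normal to it, and with density $u$. Project the sphere on the hyperplane and use Plancherel's identity there. This gives
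$$\int_{|\theta|=1}|\theta\cdot\hat{\mathbf m}(k\theta)|^2d\theta\le2(2\pi)^{d-1}k^{1-d}\|u\|_2^2.\tag{4.2}$$

The gradient of $F$ has two parts. The first is carried by $\partial H$ and has density $\chi_b$. By (4.2), its quadratic form (4.1) is at most $\kappa\int_{\partial H}\chi_b^2$.

The second part is $f_b\nabla\chi_b$. It is an average of sums of $2d$ measures of the above type, carried by the faces of smaller cubes, with densities bounded by one. Use (4.2) for $k\le k_0$, and $s\le4$ for $k>k_0$. Its quadratic form is at most
$$C\ell^{d-1}\Big(\int_0^{k_0}s(k)k^{-2}dk+\frac1{hk_0^2}\Big).$$
The expression in parentheses is arbitrarily small if we choose $k_0$ small and then $h$ large. Sum over the blocks with Minkowski's inequality. □

The next lemma restores the variance removed by the cutoff. It also makes the number of points in a block independent of the other ingredients.

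**LEMMA 6.** *Given $h$ and $\varepsilon>0$, there are arbitrarily large integers $\ell$ with the following property. In each block one can construct centered Poisson processes $X_b,X_b^*$ and a white noise $Z_b$ such that $X_b$, $Z_b$ and the number $N_b$ of points of $X_b^*$ are independent, and*
$$\sum_bE\Big(X_b^*(f_b)-X_b(\chi_bf_b)-Z_b\big(\sqrt{1-\chi_b^2}\,f_b\big)\Big)^2\le\varepsilon|\partial S|$$
*for all $S\in\mathscr S$ with $r(S)$ sufficiently large. The construction does not depend on $S$.*

PROOF. We omit the index $b$.

*The boundary layer.* Keep each point $x$ of $X$ with probability $\chi(x)$, and add an independent Poisson process of intensity $1-\chi$. The resulting centered Poisson process is $X'=\chi X+\nu$, where $\nu$ is centered given $X$.

Divide the block into cubes of side $\rho\ge h$. The measure $\nu$ is carried by the cubes $Q'$ which touch the boundary of the block. Given $X$, its restrictions to these cubes are independent. As $\rho\to\infty$, the conditional law of $\nu(Q')$ is asymptotically normal, with variance
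$$\int_{Q'}(1-\chi^2)\asymp h\rho^{d-1}.$$

Define $Z(\sqrt{1-\chi^2}\,1_{Q'})$ by conditional quantile coupling with $\nu(Q')$, and complete $Z$ with independent randomness. Then $Z$ is a white noise independent of $X$. Given $X$, the restrictions of $\nu-\sqrt{1-\chi^2}Z$ to the cubes are independent and centered.

A cube on which $f$ is constant contributes $o(h\rho^{d-1})$ to the variance of the error. Any other boundary cube contributes at most $C\rho^d$. By Lemma 1(iii), the sum over all blocks is at most
$$\big(h\,o_\rho(1)+C\rho^2/\ell+o(1)\big)|\partial S|,\tag{4.3}$$
where $o_\rho(1)\to0$ as $\rho\to\infty$, uniformly in $\ell$.

*The number of points.* Let $N'$ be the number of points of $X'$. Choose $N$ independently, with the same Poisson law. Divide the block into $k^d$ equal cubes.

Given $N$ and $N'$, apply the KMT theorem for the one-dimensional empirical process to the two multinomial vectors of counts, using the same bridge. Since $E(\sqrt N-\sqrt{N'})^2\le C$, we obtain a coupling with
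$$\|N_i-N'_i-k^{-d}(N-N')\|_2\le C\log\ell.$$
In the $i$th cube, add or remove $|N_i-N'_i|$ uniformly chosen points. This defines $X^*$.

We have $\int f=0$, and $f$ is nonconstant on at most $Ck^{d-1}$ of the cubes. Consequently,
$$E(X^*(f)-X'(f))^2\le C\ell^{d/2}/k+C_k\log^2\ell.$$
The sum over the blocks is at most $(C/k+C_k\ell^{1-d}\log^2\ell)|\partial S|$, because $d/2\le d-1$. Choose $\rho$ and $k$ large, then $\ell$ large, and combine this estimate with (4.3). □

**PROOF OF THEOREM 1(a).** Fix $\delta$ and $\varepsilon$. Choose $h$ and $\ell$ by Lemmas 5 and 6, with $\ell\ge1/\varepsilon$. Let $L$ be the first multiple of $\ell$ which is at least $n^{1/d}$. Perform the construction of Lemma 6 independently in the blocks.

By Lemma 2(i), it is enough to treat a maximal $1/M$-separated subset $\mathscr N$ of $\mathscr S_L(\delta)$. Its cardinality is at most $n^C$.

*The main term.* Divide each block into a fixed number of small equal cells. Let $x_b$ be the vector of the coefficients of $X_b$ in the orthonormal system of normalized cell indicators. Let $u_b$ be the corresponding vector for $\chi_bf_b$. We take the cells so small that projecting the functions $\chi_bf_b$ on this system loses at most $\varepsilon|\partial S|$ in total squared norm.

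The stationary coupling supplies a joint law $(x,g)$ for the cell vectors of $X$ and $G$. The matrix $E\,xg^{\mathsf T}$ is symmetric, since any two cells are exchanged by a point reflection. We apply Theorem 3 to the arrays
$$v=|\partial S|^{-1/2}(u_b)_b,\qquad t_v=(\gamma+\varepsilon)\log r(S),\qquad S\in\mathscr N.$$

Lemma 5 gives (3.1) with $\sigma^2=\kappa+C\sqrt\varepsilon$. At a dyadic scale $r$, at most $C_\ell M^{d+\gamma}r^{d-1+\gamma}$ sets of $\mathscr N$ have a boundary meeting a given block. Each has $|v_b|^2\le C_\ell r^{1-d}$. This proves the first condition in (3.2), for $c$ small enough.

By Lemma 1(ii), an overlap greater than $n^{-c}$ forces $\Delta(S,S')\le n^{5c}$. There are at most $(CMn^{5c})^{d+\gamma}$ such sets $S'$, and each has $|v'_b|^2\le C_\ell L^{-\delta}$. The second condition follows, again for small $c$.

Theorem 3 now provides vectors $(g'_b)$. We take them conditionally independent of everything else given $(x_b)$. They are then independent of $(Z_b,N_b)_b$.

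*The Gaussian process.* Complete $g'_b$ independently to a white noise $G'_b$ on $Q_b$. Then
$$G''_b=\chi_bG'_b+\sqrt{1-\chi_b^2}\,Z_b$$
are independent white noises, independent of the counts $(N_b)$.

Construct $(U_b)$ from these counts by Lemma 3, with independent auxiliary randomness. Replace the total mass of $G''_b$ by $U_b$, leaving its action on functions of mean zero unchanged. The result is a white noise $G^*$ on $\Gamma$. With $X^*=\sum_bX_b^*$, we have
$$X^*(S)-G^*(S)=\sum_b\langle x_b-g'_b,u_b\rangle+\Theta(S)+D_1(S)+D_2(S),$$
where
$$D_1(S)=\sum_b\Big(X^*_b(f_b)-\langle x_b,u_b\rangle-Z_b\big(\sqrt{1-\chi_b^2}\,f_b\big)\Big),$$
$$D_2(S)=\sum_b\big(\langle g'_b,u_b\rangle-G'_b(\chi_bf_b)\big).$$

*Control of the remainders.* Each of $D_1,D_2$ is a sum of independent centered variables, with total variance at most $C\varepsilon|\partial S|$. By (2.1), both are at most $C\sqrt{\varepsilon|\partial S|\log n}$ throughout $\mathscr N$, with probability tending to one. Lemma 3 gives the same bound for $\Theta(S)$. It also gives it for the term $|S|L^{-d}\Theta(\Gamma)$ which arises in Lemma 2(ii).

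Thus, with probability tending to one, the normalized error on every $S\in\mathscr S_L(\delta)$ is at most
$$\sqrt{2(\gamma+\varepsilon)(\kappa+C\sqrt\varepsilon)\log r(S)}+C\sqrt{\varepsilon\log n}.$$
Here $C$ does not depend on $\varepsilon$, and $\log n\le(C/\delta)\log r(S)$. Apply Lemma 2(ii), and let $\varepsilon$ tend to zero sufficiently slowly. □

## 5. The lower bounds.

We use the cube $\Gamma'$, the filter $\varphi$ and the measure $\mu$ of Lemma 4. Assume that its side $R$ is a power of two and is at least a fixed positive power of $n$. The parameters $K$ and $\eta$ are fixed as $n\to\infty$.

Divide $\Gamma'$ into blocks of side $\ell$, a power of two with $\ell\asymp R^\iota$, where $\iota>0$ is small. A subscript $b$ now denotes restriction to a block. Put $\tilde v=\varphi*\varphi*v$. This function is $O(r^{-(d-1)/2})$ and is supported within bounded distance of $\partial S$.

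Let $y$ be a random function on $\Gamma'$, bounded by a fixed constant. Given an ordering of the blocks, its *innovation* is defined by
$$a_b=y_b-E[y_b\mid y_{b'},\ b'\text{ earlier than }b].$$
We shall set $a_b=0$ on an initial segment of the ordering. Write $\zeta_v=\langle a,\tilde v\rangle$.

**PROPOSITION 1.** *For every $\varepsilon\in(0,1/4)$ there is $\iota>0$, depending only on $\varepsilon$ and $d$, with the following property. Let $F$ be a random function of $v$ which belongs to a deterministic subspace of $L^2(\mu)$ of dimension at most $(2MR)^d$. Suppose that $|F|\le\lambda\sqrt{\log r}$, with $\lambda$ fixed. There is an ordering of the blocks, with an initial segment containing a proportion $o(1)$ of them, for which*
$$\sqrt{2\gamma(1-2\varepsilon)}\;E\mu[\zeta F]\le\lambda\Big(2\varepsilon+E\mu\Big[\sum_b\langle y_b,\tilde v\rangle^2\Big]\Big)^{1/2}+o(1).\tag{5.1}$$

No assumption is made on the dependence between $F$ and $y$, or between different blocks of $y$.

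PROOF. Put $k=\lfloor r^{\sqrt\iota}\rfloor$. An event is called *negligible* if its probability is at most $\exp(-k^{1/4})$. We take $\iota$ small enough for all the estimates below.

*Ordering the blocks.* Give the blocks independent uniform labels in $\{0,\dots,k-1\}$. For fixed $y$ and $v$, all the numbers $\|\tilde v_b\|^2$ and $\langle y_b,\tilde v\rangle^2$ are at most $r^{-1/2}$, and their sums are at most $C\ell^d$.

Apply Hoeffding's inequality on a polynomial-size net of sets $S$, and then Fubini's theorem. We obtain a deterministic labeling with three properties.

1. At most a proportion $2/k$ of the blocks have label zero.
2. For every $v$ and every label $i$, the sum of $\|\tilde v_b\|^2$ over the blocks with label $i$ is at most $C/k$.
3. Outside a negligible event, for every $v$,
$$\Big|k\sum_{b\text{ of label }0}\langle y_b,\tilde v\rangle^2-\sum_b\langle y_b,\tilde v\rangle^2\Big|\le\varepsilon/2.\tag{5.2}$$

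Order the blocks by label, the initial segment being those with label zero. Let $\mathscr F_i$ be generated by the $y_b$ with label at most $i$. Let $\zeta_{i,v}$ be the contribution of label $i$ to $\zeta_v$. These are martingale differences. By Azuma's inequality, they are conditionally subgaussian with variance parameter $C\ell^d/k$.

Define the $\mathscr F_0$-measurable variable $h_v>0$ by
$$h_v^2=\varepsilon+k\sum_{b\text{ of label }0}\langle y_b,\tilde v\rangle^2.$$
The conditional variance of $\zeta_{i,v}$ is at most the conditional expectation of $\sum_{b\text{ of label }i}\langle y_b,\tilde v\rangle^2$. This sum is bounded by $C\ell^d/k$. Azuma's inequality over the labels and (5.2) therefore give, outside a negligible event,
$$\sum_iE[\zeta_{i,v}^2\mid\mathscr F_{i-1}]\le h_v^2.\tag{5.3}$$

*Riesz products.* Put $\theta=\pm\sqrt{2\gamma(1-2\varepsilon)\log r}$ and
$$w_v(i)=\prod_{j=1}^i\big(1+\theta\zeta_{j,v}/h_v\big),\qquad u_v(i)=w_v(i)\,1\{|w_v(i)|\le r^{\gamma(1-\varepsilon)}\}.$$

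Say that $v,v'$ are *near* if $\Delta(S,S')\le r^{\varepsilon/(2(d+\gamma))}$, and *far* otherwise. For each $v$,
$$\mu\{v'\text{ near }v\}\le Cr^{\varepsilon/2}R^{-d}r^{-\gamma}.\tag{5.4}$$
For far pairs, Lemma 1(ii) and the Cauchy–Schwarz inequality give $\sum_b\|\tilde v_b\|\|\tilde v'_b\|\le r^{-c}$. From here on, $c>0$ depends only on $\varepsilon$ and $d$. Thus, for far pairs, the conditional covariances of $\zeta_{i,v}$ and $\zeta_{i,v'}$ are bounded by deterministic numbers whose sum is at most $C\ell^dr^{-c}$.

For $0\le p\le1$ and real $t,t'$, Taylor's formula gives
$$|1+t|^{1+p}|1+t'|\le1+(1+p)t+t'+\tfrac12p(1+p)t^2+(1+p)tt'+C(|t|^3+|t'|^3).$$
Take conditional expectations successively. The cubic terms contribute in total $O(|\theta|^3\ell^{3d/2}k^{-1/2})=o(1)$. The quadratic terms are controlled by (5.3). The exceptional event in (5.3) can be discarded by the Cauchy–Schwarz inequality, since every fixed moment of $w_v(i)$ is at most $\exp(C\ell^d\log r)$.

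We obtain, uniformly in $i$ and for far pairs,
$$E[\,|w_v(i)|\mid\mathscr F_0]\le1+o(1),\qquad E|w_v(i)|^{1+p}|w_{v'}(i)|\le3r^{\gamma p(1+p)(1-2\varepsilon)}.\tag{5.5}$$
The second bound also holds without the factor $|w_{v'}(i)|$. With $p=\varepsilon/2$, Markov's inequality yields
$$E|w_v(i)-u_v(i)|\le3r^{-\varepsilon^2/4},\qquad E|w_v(i)-u_v(i)||w_{v'}(i)|\le3r^{-\varepsilon^2/4}.\tag{5.6}$$

We have $Ew_v(i)=1$. The covariance bound and (5.5) with $p=0$ also give $|Ew_v(i)w_{v'}(i)-1|\le r^{-c}$ for far pairs. Combining this with (5.6), and using the truncation for near pairs, we find
$$\big|E(u_v(i)-1)(u_{v'}(i)-1)\big|\le\begin{cases}Cr^{-c}&\text{for far pairs},\\ Cr^{\gamma(1-\varepsilon)}&\text{for near pairs}.\end{cases}\tag{5.7}$$

*Control of the nonlinear terms.* Write $w_v=w_v(k-1)$. Telescoping the product gives
$$h_v(w_v-1)=\theta(\zeta_v+\Psi_v+\Upsilon_v),\tag{5.8}$$
where
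$$\Psi_v=\sum_i(u_v(i-1)-1)\zeta_{i,v},\qquad \Upsilon_v=\sum_i(w_v(i-1)-u_v(i-1))\zeta_{i,v}.$$
By (5.6), $E|\Upsilon_v|\le Ck\ell^{d/2}r^{-\varepsilon^2/4}\le r^{-c}$.

The function $\Psi$ is not small. We show that it is almost orthogonal to every possible value of $F$. Let $\mathsf P$ be the orthogonal projection on the subspace containing $F$, and let $\mathsf P(v,v')$ be its kernel. Then
$$\iint\mathsf P(v,v')^2\,d\mu\,d\mu=\int\mathsf P(v,v)\,d\mu\le(2MR)^d.$$
Let $\rho_i(v,v')$ be the inner product of $\tilde v$ and $\tilde v'$ over the blocks with label $i$. We have $|\rho_i|\le C$, and (2.3) gives $\iint\rho_i^2\,d\mu\,d\mu\le CR^{-d}$.

The $a_b$ are martingale differences with $\|a_b\|^2\le C\ell^d$. Expanding in an orthonormal basis of the range of $\mathsf P$, we get
$$E\|\mathsf P\Psi\|_{L^2(\mu)}^2\le C\ell^d\sum_i\iint\mathsf P(v,v')\,\rho_i(v,v')\,E(u_v(i-1)-1)(u_{v'}(i-1)-1)\,d\mu\,d\mu.$$

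By (5.7) and the Cauchy–Schwarz inequality, the far pairs contribute at most $CM^{d/2}r^{-c}$ to each integral. For the near pairs, use $2|\mathsf P(v,v')|\le\mathsf P(v,v)+\mathsf P(v',v')$ together with (5.4). Their contribution is at most
$$C(MR)^d\cdot r^{\varepsilon/2}R^{-d}r^{-\gamma}\cdot r^{\gamma(1-\varepsilon)}\le CM^dr^{-\varepsilon/2}.$$
Since $k\ell^d$ is an arbitrarily small power of $r$, we conclude that $E\|\mathsf P\Psi\|^2\le r^{-c}$. As $F=\mathsf PF$, it follows that $E|\mu[\Psi F]|=o(1)$.

*Conclusion.* Let $w^+,w^-$ be the products for the two signs of $\theta$. Subtract the two identities (5.8), multiply by $F$ and integrate. By (5.5),
$$2|\theta|\,(E\mu[\zeta F]-o(1))\le E\mu[h(w^+-w^-)F]\le(2+o(1))\lambda\sqrt{\log r}\,E\mu[h].$$
Now use $E\mu[h]\le(E\mu[h^2])^{1/2}$ and (5.2). The last quantity is bounded, by (2.3) applied to each $y_b$. This proves (5.1). □

**PROOF OF THEOREM 1(b).** Fix $\lambda<\sqrt{2\gamma\kappa}$. We choose the parameters in the following order.

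1. Take $\varepsilon<\kappa/10$ small, and let $\iota$ be given by Proposition 1.
2. By Lemma 4(iii), take $K$ so that $\sigma^2(\hat\varphi^2s)\ge\kappa-\varepsilon$ for every stationary coupling.
3. Take $\eta$ small, depending on $K$ and $\varepsilon$.
4. Fix a fine dyadic grid of cells. Approximate $X$ by a function $\bar X$ whose value on each cell is a centered, finite-valued function of $X(\text{cell})$. Define $\bar G$ in the same way. We require the mean squares of $\varphi_1*(X-\bar X)$ and $\varphi_1*(G-\bar G)$, per unit volume, to be at most $\eta$.
5. Take a large integer $J$, depending on all the preceding choices, and put $\delta=\iota^J/2$.

Suppose that, along a subsequence, the event
$$|e(v_S)|\le\lambda\sqrt{\log r(S)}\qquad\text{for all }S\in\mathscr S_L(\delta)$$
has probability bounded away from zero. Intersect it with the event of Lemma 2(i), and call the intersection $\Omega_0$. Its probability is at least some $p_0>0$. All expectations and entropies below are taken conditionally on $\Omega_0$. By Lemma 2, it suffices to reach a contradiction.

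*Choice of the scale.* Put $R_j=2^{\lfloor\iota^j\log_2L\rfloor}$ for $1\le j\le J+1$, and fix a dyadic cube of side $R_1$ in $\Gamma$. Let $\mathsf h_j$ be the entropy of $(\bar X,\bar G)$ per unit volume, averaged over its dyadic subcubes of side $R_j$.

By subadditivity, $\mathsf h_j$ increases with $j$. It is bounded by a constant $C_1$ which depends only on step 4. Hence $\mathsf h_{j+1}-\mathsf h_j\le C_1/J$ for some $j\le J$.

Take $R=R_j$ and $\ell=R_{j+1}$. There is then a cube $\Gamma'$ of side $R$ for which
$$\mathsf I:=\sum_{Q_b\subset\Gamma'}H(\bar X_b,\bar G_b)-H\big((\bar X,\bar G)|_{\Gamma'}\big)\le C_1R^d/J.\tag{5.9}$$

*The error is close to its innovation.* Apply Proposition 1 with
$$y=\bar X-\bar G,\qquad F(v)=e(v^{(M)}).$$
The function $F$ lies in a fixed space of the required dimension, and it differs from $e(v)$ by $o(1)$ uniformly.

Before conditioning, the cell values of $\bar X$ are independent, centered and bounded. Pinsker's inequality and tensorization therefore bound the squared norm of the mean of any law of $\bar X_b$ by a constant times its relative entropy with respect to the original law.

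Apply this to the conditional law of $\bar X_b$ given $(\bar X,\bar G)$ on the earlier blocks. Its mean relative entropy is at most its mutual information with those blocks, plus $\log(1/p_0)$. By the chain rule, these mutual informations add up to at most $\mathsf I$. The same applies to $\bar G$. Using Jensen's inequality, and including the initial segment, we obtain
$$E\|y-a\|_2^2\le C_2\big(\mathsf I+(R/\ell)^d\log(1/p_0)\big)+o(R^d),\tag{5.10}$$
where $C_2$ depends only on step 4.

Choose $J\ge C_1C_2/\eta$. By (2.3), (5.9), (5.10) and the law of large numbers for the approximations in step 4,
$$E\mu[\langle e-a,\varphi^{*j}*v\rangle^2]\le C_K\eta+o(1),\qquad j=1,2.\tag{5.11}$$

*The two sides of* (5.1). Pass to a stationary limit by Lemma 4(ii), and put $\mathcal A=\sigma^2(\hat\varphi^2s)$. Then $\kappa-\varepsilon\le\mathcal A\le C_K$.

In $\mu[\zeta F]$, we may move one convolution by $\varphi$ from $\zeta$ to $F$, by changing the variable $z$. The boundary terms involve a proportion $O(1/R)$ of the centers. They are $o(1)$ in expectation, because $E\langle a,\varphi*v\rangle^2\le C\ell^d$ and $|F|\le C\sqrt{\log r}$. Thus (2.4) and (5.11) give
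$$E\mu[\zeta F]=E\mu[\langle a,\varphi*v\rangle\langle e,\varphi*v\rangle]+o(1)\ge\mathcal A-C_K\sqrt\eta-o(1).$$

The variables $\langle a_b,\tilde v\rangle$ are orthogonal, so the sum of their second moments is $E\zeta_v^2$. Apply (2.3) to each $y_b-a_b$, and use (5.10), (5.11) and $\hat\varphi^4\le\hat\varphi^2$. We get
$$E\mu\Big[\sum_b\langle y_b,\tilde v\rangle^2\Big]\le\mathcal A+C_K\sqrt\eta+o(1).$$

Choose $\eta$ in step 3 so that $C_K\sqrt\eta\le\varepsilon$. Proposition 1 now implies
$$\lambda\ge\sqrt{2\gamma(1-2\varepsilon)}\,\frac{\mathcal A-\varepsilon}{\sqrt{\mathcal A+3\varepsilon}}\ge\sqrt{2\gamma(1-2\varepsilon)}\,\frac{\kappa-2\varepsilon}{\sqrt{\kappa+2\varepsilon}}.$$
For small $\varepsilon$, this contradicts $\lambda<\sqrt{2\gamma\kappa}$. None of the choices in steps 1–5 depended on $p_0$ or on the couplings. □

**PROOF OF THEOREM 2.** In both parts, let $\Gamma'$ be a largest dyadic cube in $\Gamma$. Argue by contradiction as above, conditioning on the event that the asserted lower bound fails.

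(a) For a stationary coupling, the entropy of $(\bar X,\bar G)$ per unit volume on large dyadic cubes converges. Hence $\mathsf I=o(R^d)$ before conditioning. Conditioning on $\Omega_0$ gives a value at most $(\mathsf I+\log2)/p_0$, which is still $o(R^d)$. The preceding proof applies without any selection of a scale.

(b) Take $y=-\bar G$. The chain rule shows that the relative entropies of the successive conditional laws of $\bar G_b$ add up to at most $\log(1/p_0)$. Therefore $E\|y-a\|_2^2=o(R^d)$, with no hypothesis on $\mathsf I$.

Use the identity $-2Ge=e^2+G^2-X^2$ for the filtered variables, together with (2.4). It gives
$$E\mu[\zeta F]\ge\mathcal A/2-\varepsilon-o(1).$$
The right side of (5.1) is at most $C_K\lambda+o(1)$. Since $\mathcal A\ge\kappa-\varepsilon$ and $\varepsilon<\kappa/10$, the number $\lambda$ is bounded below by a positive constant. The sets in the support of $\mu$ have surface area of order $L^{d-1}$, so Lemma 2(ii) completes the proof. □
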